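\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\W}{\mathsf{W}}
\newcommand{\SW}{\mathsf{SW}}
\newcommand{\dd}{\mathsf{d}}
\newcommand{\sg}[1]{\lVert #1\rVert_{\mathsf{g}}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\title{Uniform-in-time concentration in two-layer neural networks\\ via a single coupling estimate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Guillin, Nectoux and Stos that a ridge-regularized two-layer network, trained by stochastic gradient descent (SGD), concentrates around its mean-field limit with constants independent of time. We estimate the synchronous coupling in a sub-Gaussian norm that obeys a Pythagorean inequality. One scalar recursion then controls bias and fluctuations together, and no transportation inequality has to be propagated. The proof covers test functions, the Wasserstein distance and the sliced-Wasserstein distance, and it assumes nothing about the law of the inputs. We also show that the Wasserstein rate needs a logarithmic factor in parameter dimension two, and we obtain the optimal one.
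\end{abstract}

\section{Introduction}

A wide two-layer neural network in training behaves like a system of weakly interacting particles, and so is approximated by a deterministic mean-field evolution. This paper concerns the accuracy of that approximation over arbitrarily long training times.

Let $z_k=(x_k,y_k)\in\R^d\times\R$, $k\ge1$, be i.i.d.\ data with law $\pi$. Given an \emph{activation} $\sigma_*:\R^D\times\R^d\to\R$, the network with parameters $\theta=(\theta^1,\dots,\theta^N)\in(\R^D)^N$ predicts
\[
  \hat y_\theta(x)=\frac1N\sum_{i=1}^N\sigma_*(\theta^i,x).
\]
The initial parameters $\theta_0^i$ are i.i.d.\ with law $\mu_0$ and independent of the data. For a learning rate $\alpha>0$ and a ridge coefficient $\lambda>0$, \emph{online SGD} for the square loss reads
\begin{equation}\label{eq:SGD}
  \theta^i_{k+1}=(1-\gamma\lambda)\theta^i_k
  +\gamma\big(y_{k+1}-\hat y_{\theta_k}(x_{k+1})\big)\nabla\sigma_*(\theta^i_k,x_{k+1}),
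  \qquad \gamma=\frac\alpha N .
\end{equation}
We compare the empirical measure $\mu^N_t=\frac1N\sum_i\delta_{\theta^i_{\lfloor Nt\rfloor}}$ with its mean-field limit $\bar\mu_t$, defined in~\eqref{eq:MF}. The error is $\dd(\mu^N_t,\bar\mu_t)$, where $\dd$ is one of three \emph{discrepancies}:
\begin{itemize}
  \item $\dd_\varphi(\mu,\nu)=|\langle\varphi,\mu-\nu\rangle|$, for a given $1$-Lipschitz function $\varphi:\R^D\to\R$;
  \item the Wasserstein distance $\W_1$, which by Kantorovich--Rubinstein duality equals $\sup_\varphi\dd_\varphi$;
  \item the sliced distance $\SW_1(\mu,\nu)$, which is the average of $\W_1\big((P_u)_\#\mu,(P_u)_\#\nu\big)$ over uniformly distributed unit vectors $u$, with $P_u(w)=u\cdot w$.
\end{itemize}
Each is a pseudometric dominated by $\W_1$.

Guillin, Nectoux and Stos~\cite[Theorem~1]{GNS} bound these errors with high probability, with constants independent of $t$, when $\lambda$ exceeds an explicit threshold. Their proof analyzes the dynamics twice. They propagate transportation inequalities along the chain $(\theta_k)$ to concentrate the error around its mean. They then bound that mean by coupling SGD with independent mean-field particles and expanding the mean-square coupling error term by term.

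We show that the coupling alone suffices. We replace the $L^2$ norm by a norm built from $\E\cosh(s|X|)$. As in $L^2$, a centered perturbation adds only a quadratic term to the \emph{square} of this norm (Lemma~\ref{lem:norm}). A bound in this norm is also a Gaussian tail bound. The norm $u_k$ of the coupling error satisfies
\[
  u_{k+1}^2\le(1-\eta)\,u_k^2+\eta\,\frac CN,\qquad u_0=0,
\]
for some $\eta\in(0,1]$, so $u_k^2\le C/N$ for all $k$ (Proposition~\ref{prop:coupling}). The same lemma handles the fluctuations of the independent particles (Proposition~\ref{prop:static}), and Theorem~\ref{thm:main} follows by the triangle inequality. The whole transportation part of~\cite{GNS} is thereby avoided, together with its hypotheses on the inputs. So are the exchangeability lemma, the differential inequality for moments and the estimates of cross terms.

\paragraph{Related works.}
The closest work is~\cite{GNS}, from which we take the statement, the threshold $\lambda_\star$ and the plan of contracting a synchronous coupling. None of its estimates is used. The coupling is classical~\cite{Sznitman}. For two-layer networks it was combined with the Azuma--Hoeffding inequality on bounded time intervals in~\cite{MMN,MMM}. Time-uniform bounds on the output in a different regime, based on decay of the mean-field loss, appear in~\cite{GB}.

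Our probabilistic tools have known sources. The norm is the sub-Gaussian standard~\cite{BK} of $|X|$ multiplied by an independent random sign. Kontorovich~\cite{Kontorovich} used this quantity, with symmetrization, to extend McDiarmid's inequality, and Proposition~\ref{prop:static}(i) is an instance of his result. The hyperbolic cosine method for vector-valued martingales is that of Pinelis~\cite{Pinelis}, and Lemma~\ref{lem:norm}(ii) is a symmetrized variant of his one-step bound. Altschuler and Talwar~\cite{AT} propagate a related radial moment generating function along the Langevin algorithm. Our contribution is to close the mean-field coupling estimate directly in such a norm. The i.i.d.\ rates in $\W_1$ are also known; see~\cite{FG,BL} and the references there.

\bigskip

Section~\ref{sec:results} states the assumptions and results, and Section~\ref{sec:proofs} proves them. Section~\ref{sec:complements} concerns only the i.i.d.\ Wasserstein rate, which we reprove there for completeness.

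\paragraph{Notation.}
We write $|\cdot|$ for Euclidean norms, $\nabla$ for the gradient in the parameter variable, and $\langle\varphi,\mu\rangle=\int\varphi\,d\mu$. The set of probability measures on $\R^D$ with a finite first moment is $\mathcal P_1$. For a random vector or scalar $X$, put
\[
  \sg{X}=\inf\big\{a>0:\ \E\cosh(s|X|)\le e^{a^2s^2/2}\ \text{ for all }s\ge0\big\}\in[0,\infty].
\]
This quantity is homogeneous and nondecreasing in $|X|$, and $\sg{1}=1$. Its triangle inequality is checked in Lemma~\ref{lem:norm}. If $\sg X\le a$, then $e^{s|X|}\le2\cosh(s|X|)$ and Markov's inequality with $s=r/a^2$ give
\begin{equation}\label{eq:tail}
  \P(|X|\ge r)\le2e^{-r^2/(2a^2)},\qquad r>0.
\end{equation}
In particular, each moment of $|X|$ is bounded in terms of $a$. The letter $C$ stands for constants depending only on $\alpha$, $\lambda$, $\sg{\theta^1_0}$ and the numbers $A,B,M,L_\theta$ below. The letter $c_D$ stands for constants depending only on $D$.

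\section{Main results}\label{sec:results}

\subsection{Assumptions}

The following conditions, with positive constants $A,B,M,L_\theta$, are in force throughout.
\begin{enumerate}[label=(A\arabic*),font=\bfseries]
  \item\label{A1} The activation is $\mathcal C^1$, with $|\sigma_*|\le B$ and $|\nabla\sigma_*|\le M$.
  \item\label{A2} The law $\pi$ is carried by $\R^d\times[-A,A]$.
  \item\label{A3} For every $x$, the map $\nabla\sigma_*(\cdot,x)$ is $L_\theta$-Lipschitz.
  \item\label{A4} The initialization is sub-Gaussian: $\sg{\theta^1_0}<\infty$.
\end{enumerate}
We set
\[
  H=(A+B)M,\qquad \ell=(A+B)L_\theta,\qquad \lambda_\star=\ell+M^2,
\]
and we will work in the regime $\lambda>\lambda_\star$, $N\ge\alpha\lambda$.

\begin{remark}
All of this follows from the hypotheses of~\cite[Theorem~1]{GNS}. These include \ref{A1}--\ref{A3} and
\[
  |1-\gamma\lambda|+\gamma\lambda_\star<1,\qquad
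  N\ge\frac{4\alpha\,\big(8M^4+4(\lambda+\ell)^2\big)}{\lambda-\lambda_\star}.
\]
The first inequality forces $\lambda>\lambda_\star$, and the second then gives $N\ge16\alpha\lambda$. They also include a transportation inequality $T_p(C_0)$ for $\mu_0$, with $p=1$ or $2$. This means that $\W_p(\nu,\mu_0)^2\le2C_0\,\mathrm{KL}(\nu\,|\,\mu_0)$ for all $\nu$. In either case $T_1(C_0)$ holds, since $\W_1\le\W_2$. By the Bobkov--G\"otze theorem~\cite{BG}, every $1$-Lipschitz $\psi$ is then $\mu_0$-integrable and satisfies
\[
  \E\, e^{s(\psi(\theta_0^1)-\E\psi(\theta_0^1))}\le e^{C_0s^2/2},\qquad s\in\R.
\]
Taking $\psi=|\cdot|$ gives $\sg{\theta^1_0}\le\E|\theta^1_0|+\sqrt{C_0}$, which is~\ref{A4}. We do not need the remaining hypotheses of~\cite{GNS}, namely $T_p$ for $\pi$ and Lipschitz bounds in $x$.
\end{remark}

\subsection{Sampling error for the mean-field dynamics}

For $w\in\R^D$, $\mu\in\mathcal P_1$ and $z=(x,y)\in\R^d\times[-A,A]$, let
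\[
  f(w,\mu,z)=\big(y-\langle\sigma_*(\cdot,x),\mu\rangle\big)\nabla\sigma_*(w,x),
  \qquad g(w,\mu)=\int f(w,\mu,z)\,\pi(dz).
\]
Then $|f|\le H$ and $|g|\le H$. Changing the two factors of $f$ one at a time gives
\begin{equation}\label{eq:Lip}
  |g(w,\mu)-g(w',\nu)|\le\ell\,|w-w'|+M^2\,\dd_\pi(\mu,\nu),
\end{equation}
where
\[
  \dd_\pi(\mu,\nu)=\frac1M\int|\langle\sigma_*(\cdot,x),\mu-\nu\rangle|\,\pi(dx,dy).
\]
Since $\sigma_*(\cdot,x)$ is $M$-Lipschitz, $\dd_\pi$ is another pseudometric dominated by $\W_1$.

As in~\cite{GNS}, the \emph{mean-field limit} is the unique weak solution in $\mathcal C(\R_+,\mathcal P_1)$ of
\begin{equation}\label{eq:MF}
  \partial_t\bar\mu_t+\alpha\,\nabla\cdot\big((g(w,\bar\mu_t)-\lambda w)\,\bar\mu_t\big)=0,\qquad\bar\mu_0=\mu_0 .
\end{equation}
By~\eqref{eq:Lip}, the velocity field is continuous in $t$ and uniformly Lipschitz in $w$. The method of characteristics~\cite[Section~8.1]{AGS} therefore identifies $\bar\mu_t$ with the image of $\mu_0$ under the flow of this field. In other words, the solutions of
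\begin{equation}\label{eq:ODE}
  \dot{\bar\theta}^i_t=\alpha\big(g(\bar\theta^i_t,\bar\mu_t)-\lambda\bar\theta^i_t\big),\qquad\bar\theta^i_0=\theta^i_0,
\end{equation}
are i.i.d., with law $\bar\mu_t$ at time $t$. Let $\bar\mu^N_t=\frac1N\sum_i\delta_{\bar\theta^i_t}$. Define
\[
  r_1(N)=N^{-1/2},\qquad r_2(N)=\sqrt{\frac{\log(1+N)}N},\qquad r_D(N)=N^{-1/D}\quad(D\ge3),
\]
and set $\kappa_N=N^{-1/2}$ for $\dd_\varphi$ and $\SW_1$, and $\kappa_N=c_D\,r_D(N)$ for $\W_1$.

\begin{proposition}\label{prop:static}
Let $\dd\le\W_1$ be a pseudometric on $\mathcal P_1$, let $t\ge0$, and put $S=\dd(\bar\mu^N_t,\bar\mu_t)$.
\begin{enumerate}[label={\normalfont(\roman*)}]
  \item We have $\sg{S-\E S}\le C/\sqrt N$.
  \item If $\dd$ is one of the three discrepancies, then $\E S\le C\kappa_N$.
\end{enumerate}
\end{proposition}

\subsection{Uniform coupling bound and concentration around mean-field}

The next statement is the only estimate on SGD that we need.

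\begin{proposition}\label{prop:coupling}
If $\lambda>\lambda_\star$ and $N\ge\alpha\lambda$, then for all $t\ge0$ and $1\le i\le N$,
\[
  \sg{\theta^i_{\lfloor Nt\rfloor}-\bar\theta^i_t}\le\frac C{\sqrt N}.
\]
\end{proposition}

The two propositions together give the main result.

\begin{theorem}\label{thm:main}
Assume \ref{A1}--\ref{A4}, $\lambda>\lambda_\star$ and $N\ge\alpha\lambda$. Let $\dd\in\{\dd_\varphi,\W_1,\SW_1\}$. For every $t\ge0$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
  \dd(\mu^N_t,\bar\mu_t)\le C\kappa_N+C\sqrt{\frac{\log(2/\delta)}N}.
\]
\end{theorem}

\begin{remark}
This contains~\cite[Theorem~1]{GNS}, with one necessary correction. The rate displayed there for $\W_1$ is $N^{-1/D}+N^{-1/2}$, which has the order of $r_D(N)$ when $D\ne2$. For $D=2$ that rate is false, and $r_2(N)$ is the best possible one (Section~\ref{sec:two}). Logarithmic corrections in low dimension are mentioned in a remark in~\cite{GNS}, but are not included in the statement.
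\end{remark}

\paragraph{Application to the network output.}
Take $\varphi=\sigma_*(\cdot,x)/M$. For each input $x$ and time $t$, with probability at least $1-\delta$, the prediction $\hat y_{\theta_{\lfloor Nt\rfloor}}(x)$ is within $C\sqrt{\log(2/\delta)/N}$ of $\langle\sigma_*(\cdot,x),\bar\mu_t\rangle$.

\section{Proofs}\label{sec:proofs}

\subsection{The sub-Gaussian norm}

\begin{lemma}\label{lem:norm}
The following hold for random vectors in a Euclidean space.
\begin{enumerate}[label={\normalfont(\roman*)}]
  \item $\sg{X+Y}\le\sg X+\sg Y$.
  \item Let $X=h(U,Z)$ be integrable, where $U$ and $Z$ are independent. Suppose that $|h(u,z)-h(u,z')|\le\rho(z)+\rho(z')$ for all $u,z,z'$. Then
  \[
    \sg X^2\le\sg{\E[X\mid U]}^2+4\sg{\rho(Z)}^2 .
  \]
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume that the right-hand sides are finite.

(i) Take $a>\sg X$ and $b>\sg Y$, and put $p=a/(a+b)$, $q=b/(a+b)$. Since $\log\cosh$ is convex and increasing on $\R_+$, H\"older's inequality gives
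\[
  \E\cosh(s|X+Y|)\le\big(\E\cosh(s|X|/p)\big)^p\,\big(\E\cosh(s|Y|/q)\big)^q\le e^{(a+b)^2s^2/2}.
\]

(ii) The function $r\mapsto\cosh\sqrt r=\sum_n r^n/(2n)!$ is convex on $\R_+$. For vectors $w,v$, the two numbers $|w\pm v|^2$ lie between the two numbers $(|w|\pm|v|)^2$ and have the same sum. Hence
\begin{equation}\label{eq:cosh}
  \cosh|w+v|+\cosh|w-v|\le\cosh(|w|+|v|)+\cosh(|w|-|v|)=2\cosh|w|\cosh|v| .
\end{equation}
Fix $u$. Let $w=\E h(u,Z)$ and $V=h(u,Z)-h(u,Z')$, where $Z'$ is an independent copy of $Z$. Then $h(u,Z)=\E[w+V\mid Z]$, the law of $V$ is symmetric, and $\sg V\le2\sg{\rho(Z)}$ by (i). Jensen's inequality and~\eqref{eq:cosh} give
\begin{align*}
  \E\cosh(s|h(u,Z)|)\le\E\cosh(s|w+V|)
  &\le\cosh(s|w|)\,\E\cosh(s|V|)\\
  &\le\cosh(s|w|)\,e^{2s^2\sg{\rho(Z)}^2}.
\end{align*}
Integrating over the law of $U$ proves the claim.
\end{proof}

\subsection{Mean-field particles}

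\begin{lemma}\label{lem:paths}
We have $\sg{\bar\theta^i_t}\le C$ for all $t\ge0$. Moreover, the path $t\mapsto\bar\theta^i_t$ and its derivative are both Lipschitz, with constant $C(1+|\theta^i_0|)$.
\end{lemma}

\begin{proof}
Since $|g|\le H$, variation of constants in~\eqref{eq:ODE} gives $|\bar\theta^i_t|\le|\theta^i_0|+H/\lambda$, which proves the first claim. Inserting this bound in~\eqref{eq:ODE} gives $|\dot{\bar\theta}^i_t|\le C(1+|\theta^i_0|)$. It follows that $\W_1(\bar\mu_s,\bar\mu_t)\le\E|\bar\theta^i_s-\bar\theta^i_t|\le C|s-t|$. By~\eqref{eq:Lip}, the right-hand side of~\eqref{eq:ODE} is then $C(1+|\theta^i_0|)$-Lipschitz in $t$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:static}]
(i) Since $\dd\le\W_1$, the variable $S$ is a $(1/N)$-Lipschitz function of each of $\bar\theta^1_t,\dots,\bar\theta^N_t$. By independence, so is $S_j=\E[S\mid\bar\theta^1_t,\dots,\bar\theta^j_t]-\E S$. Apply Lemma~\ref{lem:norm}(ii) with $U=(\bar\theta^1_t,\dots,\bar\theta^{j-1}_t)$, $Z=\bar\theta^j_t$ and $\rho(w)=|w|/N$. With Lemma~\ref{lem:paths}, this gives
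\[
  \sg{S_j}^2\le\sg{S_{j-1}}^2+\frac C{N^2}.
\]
Sum over $j$, using $S_0=0$ and $S_N=S-\E S$.

(ii) For $\dd_\varphi$, independence gives $\E S^2=\operatorname{Var}(\varphi(\bar\theta^1_t))/N\le\E|\bar\theta^1_t|^2/N\le C/N$. For the other two discrepancies we use, as does~\cite{GNS}, the classical sampling rate. If $\hat\mu_N$ is the empirical measure of $N$ i.i.d.\ points with law $\mu$ on $\R^D$, then
\begin{equation}\label{eq:iid}
  \E\,\W_1(\hat\mu_N,\mu)\le c_D\,r_D(N)\Big(\int(2+|w|)^{D+3}\,\mu(dw)\Big)^{1/2}.
\end{equation}
For $D\ne2$ this follows from~\cite[Theorem~1]{FG}, and Section~\ref{sec:iid} gives a direct proof for every $D$. For $\W_1$, apply~\eqref{eq:iid} to $\bar\mu_t$. For $\SW_1$, apply it in dimension one to $(P_u)_\#\bar\mu_t$ and average over $u$. The moments involved are bounded uniformly in $t$ and $u$ by Lemma~\ref{lem:paths} and~\eqref{eq:tail}.
\end{proof}

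\subsection{SGD dynamics}

Matching atoms with the same index shows that, for every pseudometric $\dd\le\W_1$,
\begin{equation}\label{eq:split}
  \big|\dd(\mu^N_t,\bar\mu_t)-\dd(\bar\mu^N_t,\bar\mu_t)\big|
  \le\W_1(\mu^N_t,\bar\mu^N_t)
  \le\frac1N\sum_{j=1}^N|\theta^j_{\lfloor Nt\rfloor}-\bar\theta^j_t| .
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:coupling}]
Put
\[
  e^i_k=\theta^i_k-\bar\theta^i_{k/N},\qquad u_k=\max_i\sg{e^i_k},\qquad\eta=\gamma(\lambda-\lambda_\star).
\]
By assumption, $0<\eta\le\gamma\lambda\le1$. Fix $k$ and let $t=k/N$. Subtracting the Euler step of~\eqref{eq:ODE} from~\eqref{eq:SGD} gives
\begin{equation}\label{eq:step}
  e^i_{k+1}=(1-\gamma\lambda)e^i_k+\gamma\big(f(\theta^i_k,\mu^N_t,z_{k+1})-g(\bar\theta^i_t,\bar\mu_t)\big)-R^i_k .
\end{equation}
Here $R^i_k=\int_t^{t+1/N}(\dot{\bar\theta}^i_s-\dot{\bar\theta}^i_t)\,ds$ is a function of $\theta^i_0$. By Lemma~\ref{lem:paths}, $|R^i_k|\le C(1+|\theta^i_0|)/N^2$, so $\sg{R^i_k}\le C/N^2$.

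By~\eqref{eq:split}, Proposition~\ref{prop:static}(i) and the variance bound $\E\,\dd_\pi(\bar\mu^N_t,\bar\mu_t)\le B/(M\sqrt N)$, we have
\[
  \sg{\dd_\pi(\mu^N_t,\bar\mu_t)}\le u_k+\frac C{\sqrt N}.
\]
Conditioning~\eqref{eq:step} on $U=(\theta_0,z_1,\dots,z_k)$ replaces $f(\theta^i_k,\mu^N_t,z_{k+1})$ by $g(\theta^i_k,\mu^N_t)$ and leaves the other terms unchanged. Hence~\eqref{eq:Lip} and the triangle inequality give
\[
  \sg{\E[e^i_{k+1}\mid U]}
  \le(1-\gamma\lambda+\gamma\ell)u_k+\gamma M^2\Big(u_k+\frac C{\sqrt N}\Big)+\frac C{N^2}
  \le(1-\eta)u_k+\eta\,\frac C{\sqrt N}.
\]
The last step uses that $\eta$ is a fixed positive multiple of $1/N$.

The new sample $z_{k+1}$ enters~\eqref{eq:step} only through a term bounded by $\gamma H$. We may thus apply Lemma~\ref{lem:norm}(ii) with $Z=z_{k+1}$ and $\rho=\gamma H$. By convexity of the square,
\[
  u_{k+1}^2\le\Big((1-\eta)u_k+\eta\,\frac C{\sqrt N}\Big)^2+4\gamma^2H^2
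  \le(1-\eta)u_k^2+\eta\,\frac{C'}N,
  \qquad C'=C^2+\frac{4\alpha H^2}{\lambda-\lambda_\star}.
\]
Since $u_0=0$, induction gives $u_k^2\le C'/N$ for all $k$. For general $t$, Lemma~\ref{lem:paths} gives $\sg{\bar\theta^i_t-\bar\theta^i_{\lfloor Nt\rfloor/N}}\le C/N$, which completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $S=\dd(\bar\mu^N_t,\bar\mu_t)$. By~\eqref{eq:split}, Proposition~\ref{prop:coupling} and Proposition~\ref{prop:static}(i),
\begin{equation}\label{eq:final}
  \sg{\dd(\mu^N_t,\bar\mu_t)-\E S}\le\frac C{\sqrt N}.
\end{equation}
Apply~\eqref{eq:tail} with $r=C\sqrt{2\log(2/\delta)/N}$, and bound $\E S$ by Proposition~\ref{prop:static}(ii).
\end{proof}

\section{Complements on the Wasserstein rate}\label{sec:complements}

\subsection{The i.i.d.\ bound}\label{sec:iid}

We prove~\eqref{eq:iid} by combining two known devices: smoothing followed by integration by parts~\cite{AST,BL}, and a weighted Cauchy--Schwarz inequality to handle unbounded support~\cite{HK}. We may assume that the moment in~\eqref{eq:iid} is finite.

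Let $b_r$ be the uniform probability density on the centered ball of radius $r$, and let $\omega$ be the volume of the unit ball. Put $\varepsilon=N^{-1/D}$ and
\[
  Q(v)=\frac v{D\omega}\Big((|v|\vee\varepsilon)^{-D}-(|v|\vee1)^{-D}\Big).
\]
This Lipschitz vector field satisfies $\nabla\cdot Q=b_\varepsilon-b_1$ almost everywhere. The $\R^{1+D}$-valued function $J=(b_1,Q)$ vanishes outside the unit ball, and in polar coordinates
\begin{equation}\label{eq:J}
  \int|J|^2\le c_D\Big(1+\varepsilon^{2-D}+\int_\varepsilon^1r^{1-D}\,dr\Big)\le c_D\,N\,r_D(N)^2 .
\end{equation}
Let $\nu=\hat\mu_N-\mu$, and let $\psi$ be $1$-Lipschitz with $\psi(0)=0$. We have $|\psi-\psi*b_\varepsilon|\le\varepsilon$. Integrating by parts against each translate of $Q$ therefore gives
\[
  \langle\psi,\nu\rangle
  \le2\varepsilon+\int\psi\,(b_1*\nu)-\int\nabla\psi\cdot(Q*\nu)
  \le2\varepsilon+\int(1+|v|)\,|J*\nu(v)|\,dv .
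\]
The right-hand side does not involve $\psi$, so it bounds $\W_1(\hat\mu_N,\mu)$. For each $v$, the vector $J*\nu(v)$ is an average of $N$ centered i.i.d.\ vectors, whence $\E|J*\nu(v)|^2\le N^{-1}(|J|^2*\mu)(v)$. The Cauchy--Schwarz inequality with the integrable weight $(1+|v|)^{-D-1}$ now yields
\begin{align*}
  \E\,\W_1(\hat\mu_N,\mu)
  &\le2\varepsilon+\frac{c_D}{\sqrt N}\Big(\int(1+|v|)^{D+3}\,(|J|^2*\mu)(v)\,dv\Big)^{1/2}\\
  &\le2\varepsilon+\frac{c_D}{\sqrt N}\Big(\int|J|^2\Big)^{1/2}\Big(\int(2+|w|)^{D+3}\,\mu(dw)\Big)^{1/2}.
\end{align*}
Together with~\eqref{eq:J} and $\varepsilon\le2r_D(N)$, this proves~\eqref{eq:iid}.\qed

\subsection{The logarithm in dimension two}\label{sec:two}

Let $D=2$ and let $\mu_0$ be uniform on $[0,1]^2$. This law has compact support, so it satisfies $T_1$ and is admissible in~\cite{GNS}. The Ajtai--Koml\'os--Tusn\'ady theorem~\cite{AKT} (see also~\cite{BL}) states that the expected $\W_1$ distance between the empirical measures of two independent $N$-samples of $\mu_0$ has exact order $\sqrt{(\log N)/N}$. By the triangle inequality, $\E\,\W_1(\mu^N_0,\mu_0)\ge c\sqrt{(\log N)/N}$ for some $c>0$.

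Suppose that the conclusion of Theorem~\ref{thm:main} holds for $\W_1$ with some rate $\kappa_N$. Taking $t=0$ and integrating the quantile bound over $\delta\in(0,1)$ gives $\E\,\W_1(\mu^N_0,\mu_0)\le C\kappa_N+C/\sqrt N$. Hence $\kappa_N$ is at least of order $r_2(N)$, and it cannot be of order $N^{-1/2}$.

\subsection{Decay of the dimension-dependent term}

By~\eqref{eq:Lip}, any two solutions $w_t,w'_t$ of the differential equation in~\eqref{eq:ODE} satisfy
\[
  \frac d{dt}|w_t-w'_t|^2\le-2\alpha(\lambda-\ell)\,|w_t-w'_t|^2 .
\]
The flow at time $t$ is therefore $e^{-\alpha(\lambda-\ell)t}$-Lipschitz. It sends $\mu^N_0$ to $\bar\mu^N_t$ and $\mu_0$ to $\bar\mu_t$, so $\E\,\W_1(\bar\mu^N_t,\bar\mu_t)\le Ce^{-\alpha(\lambda-\ell)t}\kappa_N$. By~\eqref{eq:final}, Theorem~\ref{thm:main} holds for $\W_1$ with $\kappa_N$ replaced by $e^{-\alpha(\lambda-\ell)t}\kappa_N$. After a time of order $\log N$, the Wasserstein error is thus $O\big(\sqrt{\log(2/\delta)/N}\big)$ in every dimension.

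\end{document}
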